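# A Short Convergence Proof for the Perturbed Proximal-Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Fang's strong convergence theorem for a perturbed three-step method in Hilbert space. The method seeks a solution of a nonlinear mixed variational-like inequality that is also fixed by a nonexpansive mapping. The hypotheses are the original ones: such a point exists, the proximal step is solvable, the data satisfy Lipschitz and monotonicity-type conditions with restrictions on the constants, the outer weights have divergent sum, and the errors are summable. The proof compares one proximal step with the solution and then sums one scalar inequality. It needs no resolvent theory, fixed point reformulation or lemma on recursive sequences.

**Keywords** mixed variational-like inequalities; proximal-projection methods; nonexpansive mappings; relaxed cocoercive mappings; strong convergence.

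**MR Subject Classification** 47H09; 47J20; 47J25

## 1. Introduction

Many iterative methods for variational inequalities combine a projection or proximal step with a nonexpansive mapping. Noor and Huang [2] and Noor [3] studied three-step methods of this kind for classical and general variational inequalities. Fang [1, Theorem 4.1] extended their results to nonlinear mixed variational-like inequalities, allowing an error at each stage.

Fang's proof rests on three lemmas of Lee, Ansari and Yao [4] about $\eta$-monotone maps and their resolvents, an equivalence with a fixed point problem, and a sequence lemma of Xu [5]. The operator estimates are repeated stage by stage, and the inequality $\theta<1$ for the resulting constant is asserted without calculation.

We know of no other proof of this theorem, but there are simplifications in nearby settings. For classical variational inequalities, Saeidi [6] observed that the usual relaxed cocoercivity assumptions make the projected step a contraction, so that the solution is unique. Soori [7] shortened several convergence proofs by a related observation. Bosede [9] treated three-step iteration for the class, introduced in [8], of mappings that contract distances to a fixed point.

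In this paper we prove Fang's theorem, with its hypotheses unchanged, directly from the definitions. There are three savings.

- A single chain of two inequalities, (4.6) below, replaces the three lemmas from [4] and the fixed point equivalence. We never need the proximal map to be single-valued or continuous.
- The operators are estimated once. The two inner stages then require only the convexity of a ball.
- A telescoping sum replaces the sequence lemma.

We also supply the verification of $\theta<1$. The individual tools are classical, and the contribution is the shorter route. Testing two variational inequalities against each other goes back at least to Lions and Stampacchia [10], and it also underlies the resolvent estimate in [4]. The expansion (4.5) is standard, and the splitting that produces $\theta$ is that of [1]. Measuring distances only to the solution is the viewpoint of [8, 9], and the final summation is the usual quasi-Fejér argument [11].

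## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $S:K\to K$ is nonexpansive with fixed point set $F(S)$. We are given maps $T,A,g:H\to H$ and $\eta:H\times H\to H$, a proper function $\varphi:H\to\mathbb R\cup\{+\infty\}$, and a number $\rho>0$. We write $\mathrm{NMVI}(T,A,\eta,\varphi)$ for the set of $x\in\operatorname{dom}\varphi$ satisfying

$$\langle T(x)-A(x),\eta(y,g(x))\rangle+\varphi(y)-\varphi(g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$

**Definition 2.1** A map $B:H\to H$ is *relaxed $(\gamma,r)$-cocoercive*, where $\gamma,r>0$, if

$$\langle B(x)-B(y),x-y\rangle\ge-\gamma\|B(x)-B(y)\|^2+r\|x-y\|^2,\quad\forall x,y\in H.$$

**Definition 2.2** The map $\eta$ is *$\sigma$-strongly monotone* and *$\delta$-Lipschitz*, where $\sigma,\delta>0$, if

$$\langle x-y,\eta(x,y)\rangle\ge\sigma\|x-y\|^2,\qquad\|\eta(x,y)\|\le\delta\|x-y\|,\quad\forall x,y\in H.$$

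**Assumption 2.1** We have $\eta(x,y)=-\eta(y,x)$ for all $x,y\in H$, and for each $z\in H$ there is a point $p\in\operatorname{dom}\varphi$ with

$$\langle z-p,\eta(y,p)\rangle\le\rho[\varphi(y)-\varphi(p)],\quad\forall y\in H.\tag{2.2}$$

This is Assumption 2.1 of [1], with the range condition $R(I+\rho\partial_\eta\varphi)=H$ written out. We omit its strict monotonicity clause, because the theorem assumes strong monotonicity. For each $z$, let $J(z)$ be any point $p$ as in (2.2). The proximal map $J_\rho^\varphi=(I+\rho\partial_\eta\varphi)^{-1}$ of [1] is such a choice.

Let $P_K$ be the metric projection onto $K$. For $z\in H$ and $x^*\in K$, minimality of the distance along the segment from $P_Kz$ to $x^*$ gives $\langle z-P_Kz,x^*-P_Kz\rangle\le0$. Hence

$$\|SP_Kz-x^*\|\le\|P_Kz-x^*\|\le\|z-x^*\|,\quad\forall z\in H,\ x^*\in F(S).\tag{2.3}$$

## 3. Algorithm

Define

$$G(x)=SP_K\big[x-g(x)+J\big(g(x)-\rho(T(x)-A(x))\big)\big].$$

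In this notation, Algorithm 3.1 of [1] reads as follows.

**Algorithm 3.1** Given $x_0\in H$, weights $a_n,b_n,c_n\in[0,1]$ and errors $d_n,e_n,f_n\in H$, put

$$\begin{aligned}
z_n&=(1-c_n)x_n+c_nG(x_n)+f_n,\\
y_n&=(1-b_n)x_n+b_nG(z_n)+e_n,\\
x_{n+1}&=(1-a_n)x_n+a_nG(y_n)+d_n.
\end{aligned}$$

## 4. Main result

**Theorem 4.1** (Fang [1]) *Suppose that $T$ is relaxed $(\gamma,r)$-cocoercive and $\mu$-Lipschitz, $g$ is relaxed $(\gamma_1,r_1)$-cocoercive and $\mu_1$-Lipschitz, and $A$ is $k$-Lipschitz with $k>0$. Suppose that $\eta$ is $\sigma$-strongly monotone and $\delta$-Lipschitz, that Assumption 2.1 holds, and that $x^*\in F(S)\cap\mathrm{NMVI}(T,A,\eta,\varphi)$. Put*

$$\tau=\delta/\sigma,\qquad\xi=\sqrt{1+2\gamma_1\mu_1^2-2r_1+\mu_1^2},\qquad s=r-\gamma\mu^2,\qquad\beta=1-(1+\tau)\xi,$$

$$a=\tau s-k\beta,\qquad b=(\mu^2-k^2)(\tau^2-\beta^2),$$

*and assume that*

$$2r_1<(2\gamma_1+1)\mu_1^2+1,\qquad\beta>0,\qquad\mu>k,\tag{4.1}$$

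$$a>\sqrt b,\qquad s<\mu,\tag{4.2}$$

$$\frac{a-\sqrt{a^2-b}}{\tau(\mu^2-k^2)}<\rho<\min\left\{\frac{a+\sqrt{a^2-b}}{\tau(\mu^2-k^2)},\ \frac{\beta}{k\tau}\right\}.\tag{4.3}$$

*If $\sum a_n=\infty$ and $\sum(\|d_n\|+\|e_n\|+\|f_n\|)<\infty$, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*$.*

Conditions (4.1)–(4.3) are those with the same numbers in [1], abbreviated by means of $s$ and $\beta$.

**Proof** *Step 1: the constant.* Put $q=\sqrt{1-2s\rho+\mu^2\rho^2}$, which is real because $s<\mu$. By (4.3), $\rho$ lies strictly between the roots of the quadratic

$$\tau^2(1-2st+\mu^2t^2)-(\beta-k\tau t)^2=\tau^2(\mu^2-k^2)t^2-2\tau at+\tau^2-\beta^2.$$

The leading coefficient is positive, so $(\tau q)^2<(\beta-k\tau\rho)^2$. Since (4.3) also gives $\beta-k\tau\rho>0$, we get $\tau q<\beta-k\tau\rho$, that is,

$$\theta:=(1+\tau)\xi+\tau(q+k\rho)<1.\tag{4.4}$$

*Step 2: comparison with the solution.* Fix $x\in H$. Write $h=x-x^*$ and $\Delta B=B(x)-B(x^*)$ for $B=T,A,g$. Expanding the square and using the hypotheses on $T$, we have

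$$\|h-\rho\Delta T\|^2\le(1-2\rho r)\|h\|^2+(2\rho\gamma+\rho^2)\|\Delta T\|^2\le q^2\|h\|^2.\tag{4.5}$$

The same line applies to $g$, with $(1,\gamma_1,r_1,\mu_1,\xi)$ in place of $(\rho,\gamma,r,\mu,q)$. Thus $u=h-\Delta g$ and $v=h-\rho\Delta T+\rho\Delta A$ satisfy

$$\|u\|\le\xi\|h\|,\qquad\|v\|\le(q+k\rho)\|h\|.$$

Let $p=J\big(g(x)-\rho(T(x)-A(x))\big)$, $p^*=g(x^*)$ and $\zeta=\eta(p,p^*)=-\eta(p^*,p)$. Take $y=p^*$ in (2.2), and take $y=p$ in (2.1) for $x^*$. As $\varphi(p)$ is finite, this gives

$$\langle p-g(x)+\rho(T(x)-A(x)),\zeta\rangle\le\rho[\varphi(p^*)-\varphi(p)]\le\rho\langle T(x^*)-A(x^*),\zeta\rangle.\tag{4.6}$$

The inequality between the outer terms says that $\langle p-p^*,\zeta\rangle\le\langle v-u,\zeta\rangle$. By Definition 2.2,

$$\sigma\|p-p^*\|^2\le\delta\|v-u\|\,\|p-p^*\|,$$

so $\|p-p^*\|\le\tau\|v-u\|$. Since $x-g(x)+p-x^*=u+(p-p^*)$, inequality (2.3) yields

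$$\|G(x)-x^*\|\le(1+\tau)\|u\|+\tau\|v\|\le\theta\|x-x^*\|.\tag{4.7}$$

*Step 3: summation.* Let $D_n=\|x_n-x^*\|$ and $\varepsilon_n=\|d_n\|+a_n(\|e_n\|+\|f_n\|)$, so that $\sum\varepsilon_n<\infty$. Every closed ball centred at $x^*$ is convex, and $G$ maps it into itself by (4.7). Hence $\|z_n-x^*\|\le D_n+\|f_n\|$, and in turn $\|y_n-x^*\|\le D_n+\|f_n\|+\|e_n\|$. Applying (4.7) at $y_n$, we obtain

$$D_{n+1}\le D_n-(1-\theta)a_nD_n+\varepsilon_n.\tag{4.8}$$

Summing gives $(1-\theta)\sum a_nD_n\le D_0+\sum\varepsilon_n<\infty$. Since $\sum a_n=\infty$, it follows that $\liminf D_n=0$. Inequality (4.8) also gives, for every $m$,

$$\limsup_{n\to\infty}D_n\le D_m+\sum_{j\ge m}\varepsilon_j.$$

The right side has lower limit $0$ as $m\to\infty$. Therefore $x_n\to x^*$. □

**Remark 4.1** The point $x^*$ was an arbitrary element of $F(S)\cap\mathrm{NMVI}(T,A,\eta,\varphi)$, so this set is a singleton under the hypotheses of the theorem. Compare [6] for classical variational inequalities.

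**Remark 4.2** The proof uses less than the theorem assumes. The Lipschitz and cocoercivity inequalities for $T,A,g$ are needed only for pairs $(x,x^*)$, and the inequalities of Definition 2.2 only for pairs $(x,g(x^*))$. For the inner errors, $\sum a_n(\|e_n\|+\|f_n\|)<\infty$ suffices.
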